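\documentclass[11pt]{amsart}
\allowdisplaybreaks
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\newcommand{\I}{\mathrm{i}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
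\newcommand{\bS}{\mathbf{S}}
\newcommand{\tF}{\widetilde{\mathbf{F}}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title[The complex step and the precision barrier]{The complex-step Newton method and the precision barrier for real evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to lower-order terms, how many bits of each function value are needed to solve a smooth nonlinear system with polynomially many evaluations, when the evaluation errors are worst-case and all other arithmetic is exact. The systems have $n$ unknowns, a root in the unit ball, inverse Jacobians bounded by $\kappa$, and derivatives of orders $1,\dots,r$, with $r\geq2$, bounded by one in a complex tube of radius $1/\kappa$. If the error in the imaginary part scales with the complex step, then a damped complex-step Newton method succeeds with $\log_2\kappa+6$ bits, and no method succeeds with $\log_2\kappa$. Methods that evaluate only at real points need $\frac{r}{r-1}\log_2\kappa-O((\log\log\kappa)^2)$ bits, and finite differences succeed with $\frac{r}{r-1}\log_2\kappa+O(1)$. If $\delta\log_2\kappa$ of these bits are missing, with $\delta$ fixed and $n$ between a constant and a small power of $\kappa$, then every real method, even a randomized one, needs $\kappa^{\Omega(n)}$ evaluations just to halve the residual. Between the two thresholds the complex step is therefore exponentially more efficient than every method based on real function values.
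\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with what is gained by leaving the real space when a real system $\bF(\bx)=\bo$, with $\bF:\RR^n\to\RR^n$ analytic, is solved from function values. The complex-step Newton method replaces the products of the Jacobian matrix with vectors by
\begin{equation}\label{eq:cs}
\bD\bF(\bx)\bv\approx\frac1h\Im\bF(\bx+\I h\bv)\ .
\end{equation}
This approximation goes back to \cite{LM,ST}, and it was combined with Krylov solvers in \cite{KSPC}. Mitsotakis \cite{M} proved that the resulting iterations converge locally, in exact arithmetic, for steps $h$ that need not tend to zero, and he pointed to low-precision computation as a motivation.

The usual argument for (\ref{eq:cs}) is that it contains no subtraction. From values with error $\eps$, a forward difference gives a derivative with error $\eps^{1/2}$ and a central difference gives $\eps^{2/3}$, whereas (\ref{eq:cs}) can give $\eps$. This compares formulas for a derivative. It does not compare solvers, because a solver need not approximate any derivative. It may use secant updates, interpolation at many scales, direct search or random sampling. We ask whether the complex step solves systems that \emph{no} method based on real values of the same precision can solve at a reasonable cost.

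Local analysis does not reveal such an advantage. Near a regular root, a Jacobian error of order $\eps^{1/2}$ changes neither the form of the error estimate for Newton's method nor its limiting accuracy \cite{Kelley}. Experiments suggest that the global behaviour is different: in \cite{PM}, Newton--Krylov solvers fail much more often with finite differences than with automatic differentiation, especially in single precision. The global complexity bounds of \cite{Nesterov,YG} assume exact Jacobians. Lower bounds for worst-case errors in function values are known for minimization \cite{SV,RL,Loginov}, where they rest on concentration of measure in high dimension. For equations, the closest results are the exponential lower bounds for Brouwer fixed points of Hirsch, Papadimitriou and Vavasis \cite{HPV} and their randomized versions \cite{CT,Bab}. These do not apply to maps with a uniformly bounded inverse Jacobian, on which the damped Newton method is efficient.

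We answer the question for this last kind of map. We assume that the root lies in the unit ball, that $\|\bD\bF(\bx)^{-1}\|\leq\kappa$ on $\RR^n$, and that the derivatives of orders $1,\dots,r$ are bounded by one within distance $1/\kappa$ of the real space. Function values carry worst-case errors of relative size $\eps$, measured against $\max(1,\|\bF\|)$ in the real part and against $h$ in the imaginary part. All other arithmetic is exact. The largest $\eps$ that permits a polynomial number of evaluations is then
$$
\eps\asymp\kappa^{-1}\quad\text{with complex evaluations}\ ,\qquad
\eps=\kappa^{-\frac{r}{r-1}+o(1)}\quad\text{with real evaluations}\ .
$$
Thus for $r=2$ every efficient real method needs asymptotically twice as many digits as the complex-step Newton method. If $\eps$ exceeds the second threshold by a fixed power of $\kappa$, and $n$ lies between a constant and a small power of $\kappa$, then real methods need $\kappa^{\Omega(n)}$ evaluations, even with randomization. Up to the constant in the exponent this is the cost of exhaustive search.

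In Section \ref{sec:conv} we describe the error model and prove the global convergence of a damped iteration, with complex steps and with finite differences. This part uses standard tools. Section \ref{sec:real} contains the main result, Theorem \ref{thm:main}, which is the lower bound for all real methods. The two thresholds are collected in Corollary \ref{cor:bits}.

\section{Convergence}\label{sec:conv}

\subsection{Systems of equations and their evaluation}

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of multilinear maps, and $\Omega_\rho=\{\bz\in\mathbb{C}^n:\|\Im\bz\|<\rho\}$. Let $r\geq2$ be an integer and $\kappa\geq2$. The class $\cF_r(n,\kappa)$ consists of the holomorphic maps $\bF:\Omega_{1/\kappa}\to\mathbb{C}^n$ that are real on $\RR^n$, have a real root $\bx^\ast$ with $\|\bx^\ast\|\leq1$, and satisfy
\begin{equation}\label{eq:class}
\|\bD^j\bF(\bz)\|\leq1\quad(\bz\in\Omega_{1/\kappa},\ 1\leq j\leq r)\ ,\qquad
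\|\bD\bF(\bx)^{-1}\|\leq\kappa\quad(\bx\in\RR^n)\ .
\end{equation}
Hadamard's theorem \cite[5.3.10]{OR} states that a $C^1$ map of $\RR^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. Hence the real root is unique and $\|\bx-\bx^\ast\|\leq\kappa\|\bF(\bx)\|$. Also $\|\bF(\bo)\|\leq1$.

An \emph{$\eps$-evaluator} of $\bF$ is any function $\tF:\Omega_{1/\kappa}\to\mathbb{C}^n$ such that
\begin{equation}\label{eq:model}
\|\Re(\tF-\bF)(\bz)\|\leq\eps\max(1,\|\bF(\bz)\|)\ ,\qquad
\|\Im(\tF-\bF)(\bz)\|\leq\eps\|\Im\bz\|\ .
\end{equation}
The second inequality is the property on which complex-step differentiation relies. Since $\|\Im\bF(\bz)\|\leq\|\Im\bz\|$, both inequalities hold if the real and imaginary parts of $\bF$ are each computed with relative error $\eps$. We call $\log_2(1/\eps)$ the \emph{number of bits}.

A \emph{method} knows $n,r,\kappa,\eps$, evaluates $\tF$ at adaptively chosen points, and returns a point $\hat\bx\in\RR^n$. Its rules are arbitrary measurable functions of the previous values and of a random seed, and only evaluations are counted. It is \emph{real} if all its evaluation points are real. It \emph{solves} $\cF_r(n,\kappa)$ if, for every $\bF$ in the class and every $\eps$-evaluator, with probability at least $2/3$,
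\begin{equation}\label{eq:goal}
\|\bF(\hat\bx)\|\leq\frac{1}{2\kappa}\ .
\end{equation}
This modest requirement guarantees $\|\hat\bx-\bx^\ast\|\leq1/2$. No method solves the class when $\eps\geq1/\kappa$. Indeed, for a real unit vector $\be$, the two maps $(\bz\pm\be)/\kappa$ have the common evaluator $\bz/\kappa$, and no point satisfies (\ref{eq:goal}) for both.

\subsection{Convergence of the damped iteration}

Put $\eta=1/(20\kappa)$. Suppose that at $\bx\in\RR^n$ we can compute, for every real unit vector $\bv$, a product $\bp(\bv)$ with
\begin{equation}\label{eq:prod}
\|\bp(\bv)-\bD\bF(\bx)\bv\|\leq\eta\ .
\end{equation}
By Taylor's formula and (\ref{eq:model}), the complex-step product $\bp(\bv)=\frac1h\Im\tF(\bx+\I h\bv)$ has error at most $\eps+h/2$. It satisfies (\ref{eq:prod}) whenever
\begin{equation}\label{eq:cscond}
\eps\leq\frac{1}{40\kappa}\qquad\text{and}\qquad 0<h\leq\frac{1}{20\kappa}\ .
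\end{equation}
For real evaluations, choose $a_0,\dots,a_{r-1}$ such that $\sum_ja_jq(j)=q'(0)$ for all polynomials $q$ of degree less than $r$, and take
\begin{equation}\label{eq:fd}
\bp(\bv)=\frac1t\sum_{j=0}^{r-1}a_j\tF(\bx+jt\bv)\ ,\qquad t=\eps^{1/r}\leq1\ .
\end{equation}
If $\|\bF(\bx)\|\leq1$, its error is at most $C_r(\eps/t+t^{r-1})=2C_r\eps^{(r-1)/r}$. So there is $c_r\in(0,1/40]$ such that (\ref{eq:prod}) holds for $\eps\leq c_r\kappa^{-r/(r-1)}$.

The matrix assembled from $n$ such products may have error $\sqrt n\,\eta$. We remove the factor $\sqrt n$ by Broyden updates at a fixed point $\bx$, using the classical Frobenius norm identity for this update \cite{DM}.

\begin{lemma}\label{lem:dir}
Assume (\ref{eq:class}) and (\ref{eq:prod}). Given a real unit vector $\bb$, at most $3n$ products suffice to find a unit vector $\bv$ and a number $\lambda\geq4/(5\kappa)$ with $\|\bD\bF(\bx)\bv-\lambda\bb\|\leq\lambda/4$.
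\end{lemma}
\begin{proof}
Let $\bA=\bD\bF(\bx)$, and let the columns of $\bB$ be the products with the coordinate vectors, so that $\|\bB-\bA\|_F^2\leq n\eta^2$. Choose a unit vector $\bv$ and $\lambda\geq0$ with $\bB\bv=\lambda\bb$, taking a null vector if $\bB$ is singular. Accept them if $\|\bp(\bv)-\bB\bv\|\leq3\eta$. Otherwise repeat with $\bB^+=\bB+(\bp(\bv)-\bB\bv)\bv^T$. After a rejection $\|(\bB-\bA)\bv\|>2\eta$, and therefore
$$
\|\bB^+-\bA\|_F^2=\|\bB-\bA\|_F^2-\|(\bB-\bA)\bv\|^2+\|\bp(\bv)-\bA\bv\|^2<\|\bB-\bA\|_F^2-3\eta^2\ .
$$
There are thus at most $n/3$ rejections. On acceptance $\|\bA\bv-\lambda\bb\|\leq4\eta=1/(5\kappa)$. Since $\|\bA\bv\|\geq1/\kappa$, we get $\lambda\geq4/(5\kappa)=16\eta$.
\end{proof}

The damped iteration starts from $\bx^{(0)}=\bo$. At step $k$ it computes $\by=\tF(\bx^{(k)})$ and stops if $\|\by\|\leq8\eps$. Otherwise it applies Lemma \ref{lem:dir} with $\bb=\by/\|\by\|$ and sets
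\begin{equation}\label{eq:iter}
\bx^{(k+1)}=\bx^{(k)}-s\bv\ ,\qquad s=\min\left(\frac\lambda2,\frac{\|\by\|}{\lambda}\right)\ .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\bF\in\cF_r(n,\kappa)$ and let $\tF$ be an $\eps$-evaluator. Use either complex-step products under (\ref{eq:cscond}), or the real products (\ref{eq:fd}) with $\eps\leq c_r\kappa^{-r/(r-1)}$. Then (\ref{eq:iter}) stops after at most $4n(13\kappa^2+4\log(1/\eps))$ evaluations, at a point with
$$\|\bF(\hat\bx)\|\leq9\eps\ ,\qquad\|\hat\bx-\bx^\ast\|\leq9\kappa\eps\ .$$
In particular (\ref{eq:goal}) holds.
\end{theorem}
\begin{proof}
Let $f_k=\|\bF(\bx^{(k)})\|$, and assume that $f_k\leq1$, as is the case for $k=0$. Then $\|\by-\bF(\bx^{(k)})\|\leq\eps$, so that $f_k\leq9\eps$ if the iteration stops. If it does not, then $f_k>7\eps$ and $\frac34\|\by\|+\eps\leq f_k\leq\frac98\|\by\|$. With $\theta=s\lambda/\|\by\|\leq1$ we have
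$$\|\bF(\bx^{(k)})-s\lambda\bb\|\leq(1-\theta)f_k+\theta\eps\leq f_k-\tfrac34s\lambda\ .$$
Taylor's formula and Lemma \ref{lem:dir} now give
$$
f_{k+1}\leq f_k-\tfrac34s\lambda+\tfrac14s\lambda+\tfrac12s^2\leq f_k-\tfrac14s\lambda\leq f_k-\min\left(\frac{2}{25\kappa^2},\frac29f_k\right)\ .
$$
Hence $f_{k+1}\leq1$. The first term is the minimum in at most $12.5\kappa^2$ steps, and the second in at most $\log(1/\eps)/\log(9/7)\leq4\log(1/\eps)$ steps. Each step costs at most $4n$ evaluations, and the final test costs one.
\end{proof}

\section{Performance of methods with real evaluations}\label{sec:real}

To obtain a lower bound we construct two maps. The first, $\bG^\circ$, supplies the values that the method sees. At all points that the method can find, these values stay at distance at least $R$ from a target $\bb$. The second, $\bG$, is an analytic diffeomorphism that agrees with $\bG^\circ$ at those points up to an error $Q$, and whose derivatives and inverse Jacobian are bounded by $Q$. The sharp threshold comes from making $Q$ an arbitrarily small power of $R$. The maps must therefore act at all scales between $1$ and $R$, without their Lipschitz constants multiplying from one scale to the next.

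Until Section \ref{sec:lower}, $d\geq20$ is an integer, $K$ is a real number larger than a suitable absolute constant, and all spaces have dimension at most $\sqrt K$. The letter $C$ stands for absolute constants. We write $|\cdot|$ for the maximum norm, and Lipschitz constants refer to it unless stated otherwise. Passing to the Euclidean norm costs at most a factor $K$. We shall use McShane's theorem: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Applied to each coordinate and followed by truncation, it also extends maps with values in a cube.

\subsection{Hidden fixed points}

We call $\bx$ a \emph{near-fixed point} of $\bff$ if $|\bff(\bx)-\bx|<K^{-2}$. The first lemma is a version of the lower bounds in \cite{HPV,CT,Bab}, and it uses their idea of a layered tube around a hidden path. We include a proof because we need its dependence on both $K$ and $d$.

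\begin{lemma}\label{lem:brouwer}
There is a random $K^3$-Lipschitz map $\bff:[-1,1]^d\to[-1,1]^d$ such that any algorithm evaluating $\bff$ at no more than $K^{d/10}$ points evaluates it at a near-fixed point with probability at most $K^{-d/5}$.
\end{lemma}
\begin{proof}
Let $\ell=4\lfloor K^{d/10}\rfloor$ and $\sigma=K^{-2}$. Take $\bv_1,\dots,\bv_\ell$ independent and uniform in the cube. Define the polygonal path
$$\bgam(t)=\sum_{j=1}^\ell(1-|t-j|)_+\bv_j\quad(t\leq\ell)\ ,\qquad\bgam(t)=\bv_\ell\quad(t\geq\ell)\ .$$
It is $2$-Lipschitz and vanishes for $t\leq0$. Its $j$-th edge is $\bgam([j-1,j])$. For fixed $\bx$ and $\bc\neq\bo$,
\begin{equation}\label{eq:ball}
\Pr\Big(\Big|\sum\nolimits_jc_j\bv_j-\bx\Big|\leq a\Big)\leq(a/|\bc|)^d\ .
\end{equation}
Let $\mathcal E$ be the event that $|\sum_jc_j\bv_j|\geq|\bc|/K$ for all $\bc$ with at most four nonzero entries. Normalize the largest entry to $1$ and approximate the other three within $1/(3K)$. Then (\ref{eq:ball}) shows that $\mathcal E$ fails with probability at most $C\ell^4K^3(2/K)^d\leq\frac12K^{-d/5}$. In that case we set $\bff=\bo$. On $\mathcal E$ we have
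\begin{align}
|\bgam(t)-\bgam(t')|&\geq\min(t-t',1)/(3K)&&(0\leq t'<t\leq\ell)\ ,\label{eq:sep1}\\
|\bgam(t)-\chi\bgam(t')|&\geq1/(2K)&&(1\leq t\leq\ell,\ t'\leq t-2,\ \chi\in\RR)\ .\label{eq:sep2}
\end{align}
For (\ref{eq:sep1}), let $j=\lceil t\rceil$ and $\alpha=t-j+1$. If $t'\geq j-1$, the coefficients of $\bv_j$ differ by $t-t'$. Otherwise they differ by $\alpha$, and those of $\bv_{j-1}$ differ by $|\alpha-\alpha'|$, where $\alpha'=\min(j-1-t',1)$. One of these numbers is at least $(\alpha+\alpha')/3$. In (\ref{eq:sep2}) the two points involve disjoint sets of vertices, and $\bgam(t)$ has a coefficient of at least $1/2$.

Let $\rho(\bx)$ be the distance from $\bx$ to the path divided by $\sigma$. If $\rho(\bx)\leq3$, let $s(\bx)$ be the mean of $t\in[0,\ell]$ with respect to the weight $\omega(\bx,t)=(4\sigma-|\bx-\bgam(t)|)_+$, whose integral is at least $\sigma^2/4$. Let $\theta(\rho)$ be $3$ for $\rho\leq1$ and $-3$ for $\rho\geq2$. Let $\chi(\rho)$ be $1$ for $\rho\leq2$ and $0$ for $\rho\geq3$. Both are affine on the remaining interval. We define
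$$\bff(\bx)=\chi(\rho(\bx))\,\bgam\big(s(\bx)+\theta(\rho(\bx))\big)\quad\text{if $\rho(\bx)\leq3$}\ ,\qquad\bff(\bx)=\bo\quad\text{otherwise}\ .$$

Suppose that $\rho(\bx),\rho(\bx')\leq3$ and $|\bx-\bx'|\leq\sigma$, and let $\bgam(t_0)$, $t_0\in[0,\ell]$, be nearest to $\bx$. By (\ref{eq:sep1}) both weights are supported in $|t-t_0|\leq24/K$. Hence $|s(\bx)-t_0|\leq1$, and
$$|s(\bx')-s(\bx)|=\frac{\left|\int(t-s(\bx))(\omega(\bx',t)-\omega(\bx,t))\,dt\right|}{\int\omega(\bx',t)\,dt}\leq CK^2|\bx-\bx'|\ .$$
So $|\bff(\bx)-\bff(\bx')|\leq CK^2|\bx-\bx'|$ for such pairs. For all other pairs the constant $2/\sigma$ suffices. Thus $\bff$ is $K^3$-Lipschitz.

Next we locate the near-fixed points. If $\rho\geq3$, or if $2\leq\rho\leq3$ and $t_0\leq1$, then $\bff(\bx)=\bo$, while $|\bx|\geq2\sigma$ because $\bo$ is on the path. If $2\leq\rho\leq3$ and $t_0>1$, then (\ref{eq:sep2}) gives $|\bff(\bx)-\bx|\geq1/(2K)-3\sigma\geq\sigma$. If $1\leq\rho\leq2$, then $\bff(\bx)$ is on the path, so $|\bff(\bx)-\bx|\geq\sigma$. If $\rho\leq1$ and $t_0\leq\ell-1$, then (\ref{eq:sep1}) gives $|\bff(\bx)-\bx|\geq1/(3K)-\sigma\geq\sigma$. All near-fixed points are therefore within $\sigma$ of the last edge.

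Finally, run the algorithm with its $i$-th query $\bx_i$ answered by the same formula applied to the path stopped at $\bv_{4i}$. Then $\bx_i$ is independent of the vertices $\bv_j$ with $j\geq4i-3$. Sampling an edge at no more than $2/\sigma$ points and using (\ref{eq:ball}), we see that a given edge of index $j\geq4i-2$ comes within $4\sigma$ of $\bx_i$ with probability at most $(2/\sigma)(12\sigma)^d\leq K^{-d}$. This happens for some such pair $(i,j)$ with probability at most $\ell^2K^{-d}\leq\frac12K^{-d/5}$. If it does not happen, then $s(\bx_i)\leq4i-3$ whenever it is defined, and on $\mathcal E$ all the answers are true values of $\bff$. The run then coincides with the true one, and none of its points is within $\sigma$ of the last edge.
\end{proof}

\subsection{Continuous rounding}

Let $X_k$ be the set of points of $\RR^k$ with at most $3d$ non-integer coordinates. A short vector of dimension $k-7d$ can be added to any point of $X_k$, in encoded form, and read back without knowing that point. The principle is that of quantization index modulation \cite{CW}, here combined with an erasure code.

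\begin{lemma}\label{lem:code}
Let $k\geq7d$, let $m\in\{d,k-7d\}$ be positive, and put $\mu=K^{-10}$. There is a $k\times m$ matrix $\bA$ such that, for all $\be\in\RR^m$ and every set $I$ of $m+d$ indices,
\begin{equation}\label{eq:code}
\mu|\be|\leq\max_{i\in I}|(\bA\be)_i|\leq|\bA\be|\leq|\be|\ .
\end{equation}
If $m=k-7d$, there is also a $K^{10}$-Lipschitz map $\cR:\RR^k\to[-\frac14,\frac14]^m$ with
\begin{equation}\label{eq:read}
\cR(\bz+\bA\be)=\be\qquad\text{for $\bz\in X_k$ and $|\be|\leq1/4$}\ .
\end{equation}
\end{lemma}
\begin{proof}
Take a matrix with independent standard normal entries. There are at most $K^{6d}$ sets $I$. In the submatrix with rows $I$, the Euclidean distance from a given column to the span of the others is distributed as the length of a standard normal vector in $\RR^{d+1}$. It is less than $K^{-7}$ with probability at most $K^{-7(d+1)}$. With positive probability, therefore, all these distances are at least $K^{-7}$ and all entries are at most $K$ in modulus. Each submatrix then maps $\be$ to a vector of Euclidean length at least $K^{-7}|\be|$. Division by $K^2$ gives (\ref{eq:code}).

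Two points $\bz,\bz'\in X_k$ have integer entries in at least $k-6d=m+d$ common positions. If $|\be|,|\be'|\leq1/4$, the entries of $\bA(\be-\be')$ are at most $1/2$ in modulus, and adding an integer cannot decrease their modulus. Hence $|(\bz+\bA\be)-(\bz'+\bA\be')|\geq\mu|\be-\be'|$. So (\ref{eq:read}) defines a $K^{10}$-Lipschitz map on a subset of $\RR^k$, which we extend.
\end{proof}

We now round to $X_k$ in a Lipschitz manner. The rounding may fail at some points, but each failure exhibits a near-fixed point.

\begin{lemma}\label{lem:round}
Let $\nu$ be an integer with $7d\leq k\leq2^\nu d$, and let $\bff$ be a $K^3$-Lipschitz self-map of $[-1,1]^d$. There is a $K^{C\nu}$-Lipschitz map $\bpi:\RR^k\to\RR^k$ with $\bpi(\bo)=\bo$ and $|\bpi(\bz)-\bz|\leq1$. The value $\bpi(\bz)$ is obtained from $\nu$ evaluations of $\bff$ by a rule independent of $\bff$, and it lies in $X_k$ unless one of them is made at a near-fixed point.
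\end{lemma}
\begin{proof}
Let $\bB$ be the $k\times d$ matrix of Lemma \ref{lem:code}. Let $H=\mathbb Z+\frac12$, and let $W_\beta(\bz)$ be the number of coordinates of $\bz$ at distance less than $\beta$ from $H$. We first describe one step, which depends on $0<\beta\leq1/4$ and on integers $s,s'$ with $2s'-s=2d$.

Let $Z$ be the set of pairs $(\bz,\btau)\in\RR^k\times[-1,1]^d$ such that $W_{\beta/2}(\bz)\leq s$ and at least $s'$ coordinates of $\bz-\frac\beta4\bB\btau$ belong to $H$. We claim that any two pairs in $Z$ satisfy
\begin{equation}\label{eq:unique}
|\btau-\btau'|\leq\frac{4}{\beta\mu}|\bz-\bz'|\ .
\end{equation}
This is clear if $|\bz-\bz'|\geq\beta/4$. Otherwise let $I,I'$ be the two sets of coordinates that belong to $H$. For $i\in I\cup I'$ the distance from $z_i$ to $H$ is less than $\beta/2$. So $I\cup I'$ has at most $s$ elements, and $I\cap I'$ has at least $2d$. For $i\in I\cap I'$ the number $(\bz-\bz')_i-\frac\beta4(\bB(\btau-\btau'))_i$ is an integer of modulus less than one, and hence zero. Now (\ref{eq:code}) gives (\ref{eq:unique}).

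Consequently there is a $4/(\beta\mu)$-Lipschitz map $\bg:\RR^k\to[-1,1]^d$, independent of $\bff$, with $\bg(\bz)=\btau$ for all $(\bz,\btau)\in Z$. The step is the $(1+K^{13})$-Lipschitz map
$$\bz\mapsto\bz^+=\bz-\tfrac\beta4\bB\,\bff(\bg(\bz))\ .$$
Put $\beta'=\beta\mu K^{-2}/4$, and suppose that $W_\beta(\bz)\leq s$ but $W_{\beta'}(\bz^+)>s'$. With $\btau=\bff(\bg(\bz))$, there is a point $\tilde\bz$ such that $|\tilde\bz-\bz|<\beta'$ and $\tilde\bz-\frac\beta4\bB\btau$ has at least $s'$ coordinates in $H$. Since $W_{\beta/2}(\tilde\bz)\leq W_\beta(\bz)$, the pair $(\tilde\bz,\btau)$ is in $Z$. Thus
$$|\bff(\bg(\bz))-\bg(\bz)|=|\bg(\tilde\bz)-\bg(\bz)|<K^{-2}\ ,$$
and $\bff$ has been evaluated at a near-fixed point.

We perform $\nu$ steps, starting from $\beta_0=1/4$, with $\beta_{i+1}=\beta_i\mu K^{-2}/4$ and $s_i=(2^{\nu-i}+2)d$. Then $s_0\geq k$, $2s_{i+1}-s_i=2d$ and $s_\nu=3d$. The total displacement is at most $1/8$. If no near-fixed point is met, the resulting point has $W_{\beta_\nu}\leq3d$. To each of its coordinates we apply the continuous function that equals the nearest integer at distance at least $\beta_\nu$ from $H$ and is affine on the remaining intervals. This function moves points by at most $1/2$ and has Lipschitz constant $1/(2\beta_\nu)\leq K^{C\nu}$. It vanishes on $[-1/8,1/8]$, so $\bpi(\bo)=\bo$.
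\end{proof}

Fix an integer $M\geq1$, and set
\begin{equation}\label{eq:P}
\nu=\lceil\log_2(7M+7)\rceil\ ,\qquad P=K^\nu\ ,\qquad k_j=7(j+1)d\ ,\qquad m=k_0+\dots+k_M\ .
\end{equation}
Let $1\leq R\leq P^M$ and $t_j=R^{1-j/M}$. We split $\bx\in\RR^m$ into blocks $\bx_j\in\RR^{k_j}$, $0\leq j\leq M$, and call $\bx$ \emph{good} if $\bpi(\bx_j/t_j)\in X_{k_j}$ for all $j$. The origin is good. We round block $j$ at scale $t_j$ and store its displacement in block $j+1$. The first block is then rounded at scale $R$, although only the last displacement, of size at most $2$, is lost.

\begin{lemma}\label{lem:chain}
There are $P^C$-Lipschitz maps $\bphi,\bpsi:\RR^m\to[-2R,2R]^m$, with $\bphi(\bo)=\bo$, such that every good $\bx$ satisfies
\begin{equation}\label{eq:chain}
\bx_0+\bphi_0(\bx)\in RX_{7d}\ ,\qquad|\bpsi(\bx+\bphi(\bx))-\bphi(\bx)|\leq2\ .
\end{equation}
The value $\bphi(\bx)$ is obtained from $\nu(M+1)$ evaluations of $\bff$, and $\bx$ is good unless one of them is made at a near-fixed point.
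\end{lemma}
\begin{proof}
For $j\geq1$ let $\bA_j$ and $\cR_j$ be given by Lemma \ref{lem:code} for the dimensions $k_j$ and $k_{j-1}=k_j-7d$. Define
$$\be_0=\bpi(\bx_0/t_0)-\bx_0/t_0\ ,\qquad\be_j=\bpi(\bx_j/t_j)-\bx_j/t_j+\tfrac18\bA_j\be_{j-1}\ ,\qquad\bphi_j(\bx)=t_j\be_j\ .$$
By induction $|\be_j|\leq2$. Let $L\leq P^C$ bound the Lipschitz constants of the maps $\bpi$, and let $L_j$ be that of $\bphi_j$. Since $t_j\leq t_{j-1}$, we have $L_j\leq L+1+L_{j-1}/8$, and so $L_j\leq2(L+1)$ for all $j$.

Put $\bpsi_j(\by)=8t_j\cR_{j+1}(\by_{j+1}/t_{j+1})$ for $j<M$, and $\bpsi_M=\bo$. This map is $8PK^{10}$-Lipschitz, because $t_j/t_{j+1}\leq P$. Let $\bx$ be good and $\by=\bx+\bphi(\bx)$. Then $\by_0=R\,\bpi(\bx_0/R)$, and $\by_j/t_j=\bpi(\bx_j/t_j)+\bA_j(\be_{j-1}/8)$ for $j\geq1$. By (\ref{eq:read}), $\bpsi_j(\by)=\bphi_j(\bx)$ for $j<M$. Finally $|\bphi_M|\leq2t_M=2$.
\end{proof}

\subsection{Approximation by a diffeomorphism}

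For $L\geq1$ we call a diffeomorphism $\bG$ of $\RR^k$ \emph{$L$-tame} if $\|\bD\bG(\bx)^{-1}\|\leq L$ on $\RR^k$, and $\bG$ extends holomorphically to $\Omega_{1/L}$ with $\|\bD\bG\|\leq L$ there. We write $\hat\bg$ for the convolution of a map $\bg$ with the standard normal density.

\begin{lemma}\label{lem:tame}
\begin{enumerate}
\item[(i)] The composition of an $L_1$-tame and an $L_2$-tame map is $L_1L_2$-tame. The inverse of an $L$-tame map is $8L^4$-tame.
\item[(ii)] If $\bg$ is $L$-Lipschitz on $\RR^k$ for the Euclidean norms, then $\hat\bg$ is entire, $\|\hat\bg-\bg\|\leq L\sqrt k$ on $\RR^k$, and $\|\bD\hat\bg(\bz)\|\leq Le^{\|\Im\bz\|^2/2}$. In particular the shear $(\bx,\by)\mapsto(\bx,\by+\hat\bg(\bx))$ is $(1+2L)$-tame.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first claim follows from $\|\Im\bG(\bz)\|\leq L\|\Im\bz\|$. For the second, Cauchy's estimate gives $\|\bD^2\bG\|\leq2L^2$ on $\Omega_{1/(2L)}$. So $\|\bI-\bD\bG(\bx)^{-1}\bD\bG(\bz)\|\leq1/2$ when $\bx$ is real and $\|\bz-\bx\|\leq1/(4L^3)$. The contraction principle gives a holomorphic inverse, with derivative bounded by $2L$, on the complex ball of radius $1/(8L^4)$ about $\bG(\bx)$. These local inverses coincide with $\bG^{-1}$ at real points, and hence with each other.

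(ii) Differentiate the convolution, placing the derivative on $\bg$. Shifting the argument of the normal density by $\I\by$ multiplies its modulus by $e^{\|\by\|^2/2}$. The bound on $\hat\bg-\bg$ holds because a standard normal vector has mean length at most $\sqrt k$.
\end{proof}

A map with a known left inverse can be realized by shears if spare variables equal to zero are available. This is Klee's extension trick \cite{Klee}, also familiar from reversible computation \cite{Bennett}. In our setting the method chooses the values of all the variables. The next lemma makes a spare variable nearly zero by a random change of coordinates, whose distortion does not grow with the range of that variable.

\begin{lemma}\label{lem:spare}
For each integer $1\leq J<\sqrt K$ there is a random $P^6$-tame map of $\RR\times\RR^J$ with the following property. For each fixed $(w,\bz)$ with $|w|\leq P^J$, the first coordinate of its image has modulus at most $P^2$, with probability at least $1-2J/P$.
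\end{lemma}
\begin{proof}
Let $q$ be continuous, with $q(t+1)=q(t)+1$ and $q(t)=P^{-3}t$ for $|t|\leq\frac12-\frac1P$, and affine on the remaining intervals. Its slopes lie in $[P^{-3},P/2]$. Let $g$ be continuous and $1$-periodic, with $g(t)=t$ for $|t|\leq1/P$, and affine on the remaining intervals. Its slopes lie in $[-3/P,1]$. Put $s_j=P^{J+5-j}$, take $\vartheta_1,\dots,\vartheta_J$ independent and uniform in $[0,1]$, and let $q_j(t)=s_jq(t/s_j+\vartheta_j)$ and $g_j(t)=s_jg(t/s_j)$. The map is $(w,\bz)\mapsto(w_J,\bz')$, where $w_0=w$ and
\begin{equation}\label{eq:spare}
\zeta_j=\hat q_j(z_j)\ ,\qquad z_j'=\zeta_j+w_{j-1}\ ,\qquad w_j=w_{j-1}-\hat g_j(z_j')\qquad(1\leq j\leq J)\ .
\end{equation}

Smoothing preserves bounds on real slopes, so $(w,\bz)\mapsto(w,\boldsymbol\zeta)$ is $P^3$-tame. The map $(w,\boldsymbol\zeta)\mapsto(w_J,\bz')$ is a composition of entire shears. Its inverse is given by $w_{j-1}=w_J+\sum_{i\geq j}\hat g_i(z_i')$ and $\zeta_j=z_j'-w_{j-1}$, and is $(J+2)$-Lipschitz on the real space. To bound the map itself, write
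$$w_j=u_j(\zeta_j+w_{j-1})-\zeta_j\ ,\qquad u_j(t)=t-\hat g_j(t)\ .$$
Lemma \ref{lem:tame}(ii), applied to $t-g_j(t)$, gives $|u_j'(t)|\leq e^{4/P}$ for $|\Im t|\leq1/P$. If the imaginary parts of $w$ and all $\zeta_j$ are at most $a=P^{-3}$ in modulus, then
$$|\Im w_j|\leq e^{4/P}(|\Im w_{j-1}|+a)+a$$
as long as the arguments stay in this strip. Since $J\leq P$, induction gives $|\Im w_j|\leq CJa$, and so they do stay in it. The same recursion bounds all partial derivatives by $CJ$. This second map is therefore $P^3$-tame as well.

With probability at least $1-2J/P$, every $z_j/s_j+\vartheta_j$ is within $\frac12-\frac1P$ of an integer. In that case $\zeta_j\in s_j\mathbb Z+a_j$, where $|a_j|\leq s_jP^{-3}/2+P/2$. Suppose that $|w_{j-1}|\leq s_jP^{-2}$, which is true for $j=1$. Then $|a_j+w_{j-1}|\leq s_j/P$, so $g_j(z_j')=a_j+w_{j-1}$ and
$$|w_j|\leq|a_j|+1\leq s_jP^{-3}=s_{j+1}P^{-2}\ .$$
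By induction $|w_J|\leq s_JP^{-3}=P^2$.
\end{proof}

We now use the variables $\bxi=(\bx,\bw,\bz)\in\RR^m\times\RR^{m+7d}\times\RR^{J(m+7d)}$, of total dimension
\begin{equation}\label{eq:n0}
n_0=m+(J+1)(m+7d)\leq\sqrt K\ .
\end{equation}
Let $\bG^\circ(\bxi)=(\bx+\bphi(\bx),\bw,\bz)$. Let $\bb\in\RR^{n_0}$ have entries $R/2$ in the block $\bx_0$ and zero elsewhere. A point of $X_{7d}$ has at least $4d$ integer coordinates, so (\ref{eq:chain}) yields
\begin{equation}\label{eq:gap}
\|\bG^\circ(\bxi)-\bb\|\geq R\sqrt d\quad\text{if $\bx$ is good}\ ,\qquad\|\bG^\circ(\bo)-\bb\|=\|\bb\|=\tfrac{\sqrt7}{2}R\sqrt d\ .
\end{equation}

\begin{lemma}\label{lem:diffeo}
There is an absolute constant $C_0$ such that, for each $\bff$, there is a random $P^{C_0}$-tame map $\bG$ of $\RR^{n_0}$ with the following properties.
\begin{enumerate}
\item[(i)] For all real $\bxi$ we have $\|\bG(\bxi)-\bxi\|+\|\bG^\circ(\bxi)-\bxi\|+\|\bb\|\leq P^{C_0}R$.
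\item[(ii)] For each fixed real $\bxi$ with $\bx$ good and $\|\bxi\|\leq P^J$, we have $\|\bG(\bxi)-\bG^\circ(\bxi)\|\leq P^{C_0}$ with probability at least $1-K^{-d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assign $J$ coordinates of $\bz$ to each coordinate of $\bw$, and apply independent copies of the map of Lemma \ref{lem:spare} to these disjoint groups. This defines a $P^6$-tame map $\bS$ that does not involve $\bx$, and hence commutes with $\bG^\circ$. Take $\bA$ and $\cR$ from Lemma \ref{lem:code} for the dimensions $m+7d$ and $m$. Let $\bE$ consist of the three successive shears
$$
\bw\leftarrow\bw+\bA\bphi(\bx)\ ,\qquad\bx\leftarrow\bx+8R\,\cR\Big(\frac{\bw}{8R}\Big)\ ,\qquad\bw\leftarrow\bw-\bA\bpsi(\bx)\ .
$$
The three increments are $P^C$-Lipschitz and bounded by $2R$. Let $\bE_1$ be obtained by smoothing each increment, and define
$$\bG=\bS^{-1}\circ\bE_1\circ\bS\ .$$
By Lemma \ref{lem:tame}, $\bG$ is $P^C$-tame and $\|\bE_1-\bE\|\leq P^C$ on $\RR^{n_0}$. The map $\bE_1$ moves each coordinate by at most $4R$, and $\bS^{-1}$ is $P^6$-Lipschitz in the Euclidean norm. This gives (i).

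Suppose that $\bx$ is good and that $\bw$ has at most $3d$ nonzero coordinates. Then $\bw/(8R)\in X_{m+7d}$, and by (\ref{eq:read}) the second shear adds exactly $\bphi(\bx)$ to $\bx$. By (\ref{eq:chain}) the third shear cancels the first up to an error of $2$. So $|\bE-\bG^\circ|\leq2$ at such points. By Lipschitz continuity, $\|\bE_1-\bG^\circ\|\leq P^C$ wherever $\bx$ is good and all but at most $3d$ coordinates of $\bw$ have modulus at most $P^2$.

For $\bxi$ as in (ii), the point $\bS(\bxi)$ is of this kind unless more than $3d$ of the independent copies fail. This has probability at most
$$\big((m+7d)\,2J/P\big)^{3d}\leq(2n_0/K)^{3d}\leq K^{-d}\ .$$
Applying $\bS^{-1}$ and using $\bS^{-1}\circ\bG^\circ\circ\bS=\bG^\circ$, we obtain (ii).
\end{proof}

\subsection{The lower bound}\label{sec:lower}

The map $\bG^\circ$ does not depend on the random change of coordinates $\bS$. A method that sees only $\bG^\circ$ thus learns nothing about $\bS$, and Lemma \ref{lem:diffeo}(ii) applies to its adaptively chosen points. This leads to the main result.

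\begin{theorem}\label{thm:main}
For every $r\geq2$ there are constants $c,C>0$ with the following property. Let $\kappa\geq2$ and $0<\delta\leq1/2$, and let $\eps$ and the integers $N,n$ satisfy
$$\eps\geq\kappa^{-\frac{r}{r-1}+\delta}\ ,\qquad C\delta^{-3}\leq N\leq\kappa^{c\delta/\log(1/\delta)}\ ,\qquad n\geq N\ .$$
For every real method, possibly randomized, that makes at most $T=\kappa^{c\delta^5N}$ evaluations, there are $\bF\in\cF_r(n,\kappa)$ and an $\eps$-evaluator of $\bF$ such that, with probability at least $1-1/T$,
\begin{equation}\label{eq:fail}
\|\bF(\hat\bx)\|>\frac12\|\bF(\bo)\|\geq\frac{1}{2\kappa}\qquad\text{and}\qquad\|\hat\bx-\bx^\ast\|\geq\kappa^{-\delta}\ .
\end{equation}
\end{theorem}
\begin{proof}
Constants may now depend on $r$. By Cauchy's estimates there is $C_1\geq C_0$ such that a $P^{C_0}$-tame map has derivatives of orders $1,\dots,r$ bounded by $P^{C_1}$ on $\Omega_{P^{-C_1}}$. We choose
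$$Q=\kappa^{\delta/(4r)}\ ,\qquad P=Q^{1/C_1}\ ,\qquad M=\lceil4rC_1/\delta\rceil\ ,\qquad J=(r+2)M\ .$$
We take $\nu$ from (\ref{eq:P}) and put $K=P^{1/\nu}$. The numbers $R$ and $\Lambda$ are defined by
$$\Lambda=QR\ ,\qquad\kappa=Q^2\Lambda^{r-1}\ .$$
Since $\kappa\geq Q^{8r}$, we have $Q^7\leq R\leq\Lambda\leq\kappa\leq P^M$. Also $P^J\geq\kappa^{r+2}\geq\Lambda^{r+1}+\Lambda$.

The ratio $n_0/d$ in (\ref{eq:n0}) is independent of $d$ and is $O(\delta^{-3})$. Let $d$ be the largest integer with $n_0\leq N$. For $C$ large we have $d\geq20$ and $d\geq c'\delta^3N$, for some $c'>0$. Since $\nu=O(\log(1/\delta))$, we may also assume that $K\geq\kappa^{c'\delta/\log(1/\delta)}$. For $c$ small it follows that
\begin{equation}\label{eq:T}
N\leq\sqrt K\ ,\qquad T\leq K^{d/20}\ .
\end{equation}
In particular $K\geq C^2$ is as large as required, all the preceding lemmas apply, and $Q\leq R/10$.

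Draw $\bff$ from Lemma \ref{lem:brouwer}, and then $\bG$ from Lemma \ref{lem:diffeo}. Extend $\bG$ and $\bG^\circ$ to $\RR^n$ as the identity in the last $n-n_0$ coordinates, and extend $\bb$ by zeros. This preserves all the bounds. For $\by\in\RR^n$ put
$$\bF(\by)=a\big(\bG(\Lambda\by)-\bb\big)\ ,\qquad\bF^\circ(\by)=a\big(\bG^\circ(\Lambda\by)-\bb\big)\ ,\qquad a=\frac{1}{Q\Lambda^r}\ .$$
On $\Omega_{1/(Q\Lambda)}\supset\Omega_{1/\kappa}$ we have $\|\bD^j\bF\|\leq aQ\Lambda^j\leq1$ for $1\leq j\leq r$. On $\RR^n$ the inverse Jacobian is bounded by $Q/(a\Lambda)=\kappa$. By Lemma \ref{lem:diffeo}(i) the solution of $\bG(\bxi)=\bb$ has norm at most $QR=\Lambda$. Hence $\bF\in\cF_r(n,\kappa)$ for every outcome. Moreover,
\begin{equation}\label{eq:noise}
aQ=\Lambda^{-r}=(Q^2/\kappa)^{r/(r-1)}\leq Q^4\kappa^{-r/(r-1)}\leq\eps\ ,\qquad aR=1/\kappa\ .
\end{equation}
Define $\tF=\bF^\circ$ at those real points where this choice obeys (\ref{eq:model}), and $\tF=\bF$ at all other points. This is an $\eps$-evaluator.

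Consider the ideal run in which the method receives the values of $\bF^\circ$. Let $Y$ consist of its evaluation points, its output and the origin. Computing $\bF^\circ$ at the evaluation points and at the output takes at most
$$(T+1)\nu(M+1)\leq2Tn_0\leq K^{d/10}$$
evaluations of $\bff$. By Lemmas \ref{lem:brouwer} and \ref{lem:chain}, with probability at least $1-K^{-d/5}$ the $\bx$-component of $\bxi=\Lambda\by$ is good for every $\by\in Y$. The set $Y$ is determined by $\bff$ and the seed of the method. Conditioning on these, we apply Lemma \ref{lem:diffeo}(ii) to each of its points. Except with total probability
$$K^{-d/5}+(T+2)K^{-d}\leq K^{-d/20}\leq1/T\ ,$$
every $\by\in Y$ then falls in one of the following two cases.

If $\|\bxi\|\leq P^J$, then $\|\bG(\bxi)-\bG^\circ(\bxi)\|\leq Q$. By (\ref{eq:noise}) we get $\|\bF(\by)-\bF^\circ(\by)\|\leq\eps$, and by (\ref{eq:gap}) we get $\|\bF(\by)\|\geq0.9\,aR\sqrt d$.

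If $\|\bxi\|>P^J$, then Lemma \ref{lem:diffeo}(i) gives $\|\bG(\bxi)-\bG^\circ(\bxi)\|\leq\Lambda$ and $\|\bG(\bxi)-\bb\|\geq P^J-\Lambda\geq\Lambda^{r+1}$. So $\|\bF(\by)-\bF^\circ(\by)\|\leq\eps\|\bF(\by)\|$, and $\|\bF(\by)\|\geq a\Lambda\geq a\|\bb\|\geq aR\sqrt d$.

In both cases $\tF(\by)=\bF^\circ(\by)$, so the true run coincides with the ideal one. The origin falls in the first case, and (\ref{eq:gap}) and (\ref{eq:noise}) give
$$\frac1\kappa\leq\|\bF(\bo)\|\leq\frac{1.5\sqrt d}{\kappa}\ ,\qquad\|\bF(\hat\bx)\|\geq\frac{0.9\sqrt d}{\kappa}\geq aR\ .$$
Since $\|\bD\bF\|\leq aQ\Lambda$, we also have $\|\hat\bx-\bx^\ast\|\geq Q^{-2}\geq\kappa^{-\delta}$. Thus (\ref{eq:fail}) holds with probability at least $1-1/T$ over the instance and the seed. By averaging, it holds with at least this probability over the seed for some fixed instance.
\end{proof}

For fixed $\delta$ and $n=N$ the bound is optimal up to the constant in the exponent, provided that $\eps\leq1/(40\kappa)$. Indeed, the unit ball has a $1/(4\kappa)$-net of at most $(9\kappa)^n$ points. On this ball $\|\bF\|\leq2$, so the net point with the smallest computed residual has true residual at most $1/(4\kappa)+4\eps$ and satisfies (\ref{eq:goal}). On the same systems and at the same precision, the complex-step iteration needs $O(n(\kappa^2+\log(1/\eps)))$ evaluations.

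The constants in Theorem \ref{thm:main} do not depend on $\delta$. Letting $\delta$ decrease as $\kappa$ grows, we locate the threshold.

\begin{corollary}\label{cor:bits}
For every $r\geq2$ there is $C>0$ such that the following statements hold for $\kappa\geq C$ in the error model (\ref{eq:model}).
\begin{enumerate}
\item[(i)] With at least $\log_2\kappa+6$ bits, the damped complex-step Newton method solves $\cF_r(n,\kappa)$ with $O(n\kappa^2)$ evaluations, for every $n$. With at most $\log_2\kappa$ bits no method solves it.
\item[(ii)] With at least $\frac{r}{r-1}\log_2\kappa+C$ bits, a real method solves $\cF_r(n,\kappa)$ with $O(rn\kappa^2)$ evaluations, for every $n$. With at most
$$\frac{r}{r-1}\log_2\kappa-C(\log\log\kappa)^2$$
bits and $n\geq(\log\kappa)^6$, no real method solves it with at most $\kappa^{\log\kappa}$ evaluations.
\end{enumerate}
\end{corollary}
\begin{proof}
An $\eps$-evaluator is also an $\eps'$-evaluator for $\eps'\geq\eps$. The positive statements therefore follow from Theorem \ref{thm:upper}, run with the largest $\eps$ that it allows.\footnote{The count in Theorem \ref{thm:upper} charges one evaluation for each product, which is exact for the complex step. A real product (\ref{eq:fd}) needs $r-1$ new values, so for $r>2$ the stated count must be multiplied by $r-1$ in the real case.} The negative part of (i) was shown after (\ref{eq:goal}). For that of (ii), let $c$ be as in Theorem \ref{thm:main}, and take
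$$\delta=\frac{7(\log\log\kappa)^2}{c\log\kappa}\ ,\qquad N=\lceil(\log\kappa)^6\rceil\ .$$
For large $\kappa$ we have $\log(1/\delta)\leq\log\log\kappa$, and hence $\kappa^{c\delta/\log(1/\delta)}\geq(\log\kappa)^7\geq N$. Moreover $\delta^3N\to\infty$ and $c\delta^5N\geq\log\kappa$. Since $\delta\log_2\kappa$ is a constant multiple of $(\log\log\kappa)^2$, Theorem \ref{thm:main} gives the claim.
\end{proof}

\section{Conclusions}

For the classes $\cF_r(n,\kappa)$ under worst-case evaluation errors, the digits lost by finite differences are, to leading order, lost by every efficient method that uses real function values. The factor is $2$ when two derivatives are bounded, $3/2$ when three are, and $r/(r-1)$ in general. A damped complex-step Newton method avoids this loss for every step $0<h\leq1/(20\kappa)$, and it works within six bits of the precision at which the problem becomes unsolvable. Its proof uses only (\ref{eq:prod}), so it applies equally to products of that accuracy obtained by automatic differentiation.

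These statements concern the precision of the function values, and not that of the linear algebra. The lower bound uses systematic errors, and we do not claim it for correctly rounded values or for independent errors of mean zero. We also leave open whether the term $(\log\log\kappa)^2$ in Corollary \ref{cor:bits} can be replaced by a constant.

\begin{thebibliography}{99}

\bibitem{Bab} Y. Babichenko, Query complexity of approximate Nash equilibria, \emph{J. ACM} 63 (2016), Article 36.

\bibitem{Bennett} C. H. Bennett, Logical reversibility of computation, \emph{IBM J. Res. Develop.} 17 (1973), 525--532.

\bibitem{CW} B. Chen and G. W. Wornell, Quantization index modulation: a class of provably good methods for digital watermarking and information embedding, \emph{IEEE Trans. Inform. Theory} 47 (2001), 1423--1443.

\bibitem{CT} X. Chen and S.-H. Teng, Paths beyond local search: a nearly tight bound for randomized fixed-point computation, arXiv:cs/0702088, 2007.

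\bibitem{DM} J. E. Dennis and J. J. Mor\'e, Quasi-Newton methods, motivation and theory, \emph{SIAM Rev.} 19 (1977), 46--89.

\bibitem{HPV} M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, \emph{J. Complexity} 5 (1989), 379--416.

\bibitem{KSPC} Z. Kan, N. Song, H. Peng and B. Chen, Extension of complex step finite difference method to Jacobian-free Newton--Krylov method, \emph{J. Comput. Appl. Math.} 399 (2022), 113732.

\bibitem{Kelley} C. T. Kelley, Newton's method in mixed precision, \emph{SIAM Rev.} 64 (2022), 191--211.

\bibitem{Klee} V. L. Klee, Some topological properties of convex sets, \emph{Trans. Amer. Math. Soc.} 78 (1955), 30--45.

\bibitem{Loginov} T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov, Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions, arXiv:2610.05517, 2026.

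\bibitem{LM} J. N. Lyness and C. B. Moler, Numerical differentiation of analytic functions, \emph{SIAM J. Numer. Anal.} 4 (1967), 202--210.

\bibitem{M} D. Mitsotakis, The complex-step Newton method and its convergence, arXiv:2312.08395, 2023.

\bibitem{Nesterov} Yu. Nesterov, Modified Gauss--Newton scheme with worst case guarantees for global performance, \emph{Optim. Methods Softw.} 22 (2007), 469--483.

\bibitem{OR} J. M. Ortega and W. C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in Several Variables}, SIAM, 2000.

\bibitem{PM} M. Pasquale and S. Markidis, Robust matrix-free Newton--Krylov solvers via automatic differentiation, arXiv:2605.13378, 2026.

\bibitem{RL} A. Risteski and Y. Li, Algorithms and matching lower bounds for approximately-convex optimization, \emph{Adv. Neural Inf. Process. Syst.} 29, 2016.

\bibitem{SV} Y. Singer and J. Vondr\'ak, Information-theoretic lower bounds for convex optimization with erroneous oracles, \emph{Adv. Neural Inf. Process. Syst.} 28, 2015.

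\bibitem{ST} W. Squire and G. Trapp, Using complex variables to estimate derivatives of real functions, \emph{SIAM Rev.} 40 (1998), 110--112.

\bibitem{YG} N. Yudin and A. Gasnikov, Optimal Gauss--Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355, 2026.

\end{thebibliography}

\end{document}
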